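# BROYDEN'S SECOND METHOD NEEDS AT MOST TWICE AS MANY STEPS AS GMRES ON NONEXPANSIVE LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's second ("bad") method with full steps is applied to a square or rectangular system $Ax=b$, starting from a matrix $H_0$ with $\sigma:=\|I-AH_0\|\le 1$. We prove that, in exact arithmetic, its residual norm after $2j$ steps is at most $\sigma^j$ times that of GMRES, right preconditioned by $H_0$, after $j$ steps. No symmetry is assumed, and both $2j$ and $\sigma^j$ are best possible. The bound follows from an identity that holds for all rank-one secant updates with full steps and contains Gay's $2n$-step termination theorem. For $\sigma<1$ we prove a version with perturbations, which gives a local result for smooth nonlinear contractions. We also show that one suitably chosen perturbation of order $(1-\sigma)^{\lfloor (n-1)/2\rfloor}$ can destroy the $2n$-step termination.

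**Key words.** Broyden's method, rank-one updates, GMRES, linear least squares problems, finite termination

**AMS subject classifications.** 65F10, 65F20, 65H10

## 1. Introduction

We study the speed with which rank-one updating methods solve a system
$$Ax=b,\qquad A\in R^{m\times n},$$
exactly or in the least squares sense. Such a method keeps an approximate inverse $H_k$ of $A$ and corrects it after each step so that the latest secant condition holds. The natural standard of comparison is GMRES [13] with right preconditioner $H_0$. It uses the same Krylov spaces and has the smallest residual that they permit. We denote its residual norm after $j$ steps by $\rho_j$.

Methods that retain *all* earlier secant conditions are well understood. They include the projected updates of Gay and Schnabel [6] and Anderson acceleration, which is essentially equivalent to GMRES on linear problems; see Fang and Saad [4] and Walker and Ni [17]. Mohsen and Stoer [11] attain the residual norms $\rho_j$ for least squares problems with a rank-one update. For this they keep $AH_k$ symmetric and semidefinite, rescale $H_k$ when necessary, and use exact line searches.

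Broyden's two original methods [2] do not retain the earlier secant conditions. Nevertheless, Gay [5] proved that with full steps they terminate after at most $2n$ steps. Gerber and Luk [7] extended this to rectangular systems, and O'Leary [12] explained it by a nested family of subspaces containing the residuals. These results do not bound the residual before termination, which is what matters when $n$ is large.

The known general estimates involve norms or singular values of the initial error matrix; see Griewank [8], Deuflhard, Freund and Walter [3], and Lin, Ye and Zhang [10]. Comparisons with GMRES were made in [3] and by Vuik and van der Vorst [16]. To our knowledge, however, no upper bound for the residuals of Broyden's methods in terms of those of GMRES has been given. Scieur [14, §6.4], who obtains optimal rates for multisecant methods, points out that the corresponding rate for single secant updates is unknown.

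In this paper we prove that the residuals of Broyden's second method satisfy
$$\rho_k\ \le\ \|r_k\|\ \le\ \sigma^{\lceil k/2\rceil}\rho_{\lfloor k/2\rfloor}\qquad\text{if }\ \sigma:=\|I-AH_0\|\le1. \tag{1.1}$$
Thus, for every right-hand side and every tolerance, the method needs at least as many steps as GMRES and at most twice as many. Every convergence bound for GMRES carries over with the number of steps doubled.

The hypothesis says that the iteration $x\mapsto x+H_0(b-Ax)$ does not increase residuals. It holds for any $A$ if $H_0$ is a small positive multiple of $A^T$. It also holds for a small positive multiple of $I$ if $A$ is square and $A+A^T$ is positive definite.

Sections 2 and 3 establish the identity behind (1.1). Section 4 proves (1.1), shows that it is sharp, and gives a bound for Broyden's first method under a stronger hypothesis on $H_0$. Section 5 treats perturbations and nonlinear contractions. Section 6 shows that the $2n$-step termination is exponentially sensitive to perturbations.

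## 2. Rank-one updating with full steps

Throughout, $(x,y):=x^Ty$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. As in [11], $[[u_1,\dots,u_k]]$ denotes a linear span. No assumption is made on the rank of $A$.

**Algorithm.** *Let $x_0\in R^n$ and $H_0\in R^{n\times m}$ be given, and put $r_0:=b-Ax_0$. For $k=0,1,\dots$*

1. *Compute*
$$y_k:=H_kr_k,\quad x_{k+1}:=x_k+y_k,\quad r_{k+1}:=b-Ax_{k+1},\quad z_k:=r_k-r_{k+1}.$$
*If $z_k=0$, stop.*

2. *Choose $v_k\in R^m$ with $(v_k,z_k)\neq0$ and set*
$$H_{k+1}:=H_k+(y_k-H_kz_k)v_k^T/(v_k,z_k). \tag{2.1}$$

The choice $v_k=z_k$ is Broyden's second or "bad" method (BB). The choice $v_k=H_k^Ty_k$ is his first or "good" method (GB), which breaks down if $(v_k,z_k)=0$. We say that update $k$ is *defined* if it is reached and $(v_k,z_k)\ne0$. The computation of $r_k$ requires the updates $0,\dots,k-2$.

Introduce the error matrices and the projectors
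$$E_k:=I-AH_k,\qquad Q_k:=I-z_kv_k^T/(v_k,z_k).$$
Since $z_k=Ay_k$ and $Q_kz_k=0$, we have
$$r_{k+1}=E_kr_k,\qquad Q_kr_{k+1}=Q_kr_k,\qquad E_{k+1}=E_kQ_k. \tag{2.2}$$
In particular,
$$r_{k+2}=E_{k+1}E_kr_k=E_{k+1}r_k. \tag{2.3}$$
Subtracting this from $r_{k+1}=E_kr_k$ gives
$$z_{k+1}=E_k(I-Q_k)r_k=\frac{(v_k,r_k)}{(v_k,z_k)}\,E_kz_k. \tag{2.4}$$
These relations are classical and underlie the termination proofs in [5], [7], [12].

If update $k+1$ is also defined, then $z_{k+1}\neq0$, and (2.4) shows that $E_kz_k$ is a multiple of $z_{k+1}$. Hence
$$Q_{k+1}E_k(I-Q_k)=0. \tag{2.5}$$

Let $\mathcal P_j$ be the set of real polynomials $p$ of degree at most $j$ with $p(1)=1$. The residual norms of GMRES are
$$\rho_j=\min_{p\in\mathcal P_j}\|p(E_0)r_0\|.$$
We write $r_j^G$ for the minimizing residual. Since $z_0=(I-E_0)r_0$, it is orthogonal to $[[z_0,E_0z_0,\dots,E_0^{j-1}z_0]]$.

PROPOSITION 2.1. *Each residual of the algorithm has the form $r_k=p(E_0)r_0$ with $p\in\mathcal P_k$. In particular, $\|r_k\|\ge\rho_k$.*

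*Proof.* By (2.4), $z_{k+1}$ is a multiple of $E_0Q_0\cdots Q_{k-1}z_k$, which lies in $E_0[[z_0,\dots,z_k]]$. By induction, $z_k\in[[z_0,E_0z_0,\dots,E_0^kz_0]]$. Now use $r_k=r_0-z_0-\dots-z_{k-1}$ and $z_0=(I-E_0)r_0$. □

## 3. The main identity

We consider the matrix that describes the *second half* of the first $2j$ steps,
$$\Phi_0:=I,\qquad \Phi_j:=E_{2j-1}E_{2j-2}\cdots E_j .$$
Thus $r_{2j}=\Phi_jr_j$. In general $E_j$ annihilates only the last of the vectors $z_0,\dots,z_{j-1}$. We show that $\Phi_j$ annihilates all of them.

PROPOSITION 3.1. *Let $j\ge1$, and suppose that the updates $0,\dots,2j-2$ are defined. Then*

1. $\Phi_j=E_{2j-1}\Phi_{j-1}$,
2. $\Phi_j(I-Q_i)=0$ *for* $0\le i<j$,
3. $\Phi_jE_0=E_{2j-1}E_{2j-2}\Phi_{j-1}$.

*Proof.* 1. For $j-1\le k\le 2j-2$ put
$$U_k:=E_kE_{k-1}\cdots E_j,\qquad V_k:=E_{k-1}E_{k-2}\cdots E_{j-1},$$
where $U_{j-1}=V_{j-1}=I$. Then $U_{k+1}=E_{k+1}U_k$ and $V_{k+1}=E_kV_k$, so that
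$$
\begin{aligned}
Q_{k+1}(U_{k+1}-V_{k+1})={}&Q_{k+1}E_k\,Q_k(U_k-V_k)\\
&+Q_{k+1}(E_{k+1}-E_kQ_k)U_k-Q_{k+1}E_k(I-Q_k)V_k .
\end{aligned}\tag{3.1}
$$
The last two terms vanish by (2.2) and (2.5). By induction, $Q_k(U_k-V_k)=0$ for all these $k$. Since $V_{2j-2}=\Phi_{j-1}$, we have
$$\Phi_j-E_{2j-1}\Phi_{j-1}=E_{2j-1}(U_{2j-2}-V_{2j-2}). \tag{3.2}$$
This is zero because $E_{2j-1}=E_{2j-2}Q_{2j-2}$.

2. By repeated use of part 1, $\Phi_{i+1}$ is a right factor of $\Phi_j$. The rightmost factor of $\Phi_{i+1}$ is $E_{i+1}=E_iQ_i$, and $Q_i(I-Q_i)=0$.

3. For $0\le k\le j-2$, relations (2.2) and (2.5) give
$$E_k-E_{k+1}=E_k(I-Q_k)=(I-Q_{k+1})E_k(I-Q_k).$$
By part 2, $\Phi_j(E_k-E_{k+1})=0$. Summation over $k$ yields
$$\Phi_jE_0=\Phi_jE_{j-1}=E_{2j-1}E_{2j-2}\Phi_{j-1}.\qquad\Box$$

THEOREM 3.2. *Let $A$, $b$, $x_0$, $H_0$ and the vectors $v_k$ be arbitrary, and suppose that the updates $0,\dots,2j-2$ are defined. Then*
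$$r_{2j}=E_{2j-1}E_{2j-2}\cdots E_j\;p(E_0)\,r_0\qquad\text{for every }p\in\mathcal P_j. \tag{3.3}$$
*In particular, $r_{2j}=\Phi_jr_j^G$.*

*Proof.* The coefficients of $p$ sum to one, so it suffices to show
$$\Phi_jE_0^ir_0=r_{2j},\qquad 0\le i\le j. \tag{3.4}$$
This is trivial for $j=0$. Assume it for $j-1$. For $i=0$, part 1 of Proposition 3.1 and (2.3) give
$$\Phi_jr_0=E_{2j-1}\Phi_{j-1}r_0=E_{2j-1}r_{2j-2}=r_{2j}.$$
For $1\le i\le j$, part 3 gives
$$\Phi_jE_0^ir_0=E_{2j-1}E_{2j-2}\Phi_{j-1}E_0^{i-1}r_0=E_{2j-1}E_{2j-2}r_{2j-2}=r_{2j}.\qquad\Box$$

In other words, the matrices $H_j,\dots,H_{2j-1}$ lead to the same residual whether their steps start from $x_j$ or from the $j$th GMRES iterate. If $m=n$ and $AH_0$ is nonsingular, then $r_n^G=0$ and therefore $r_{2n}=0$. This is Gay's theorem.

## 4. Comparison with GMRES and other methods

For BB the projectors $Q_k$ are orthogonal, so that $\|E_k\|\le\|E_0\|$. If BB stops with $z_i=0$, we put $x_k:=x_i$ and $r_k:=r_i$ for $k>i$.

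THEOREM 4.1. *Let $\sigma:=\|I-AH_0\|\le1$. Then the residuals of BB satisfy*
$$\rho_k\le\|r_k\|\le\sigma^{\lceil k/2\rceil}\rho_{\lfloor k/2\rfloor},\qquad k=0,1,2,\dots$$
*For $\sigma>1$ the same inequalities hold if the updates $0,\dots,k-2$ are defined.*

*Proof.* The lower bound is Proposition 2.1. If the updates $0,\dots,k-2$ are defined, the upper bound follows from
$$\|r_{2j}\|\le\|\Phi_j\|\,\|r_j^G\|\le\sigma^j\rho_j,\qquad \|r_{2j+1}\|\le\sigma\|r_{2j}\|.$$

It remains to consider $\sigma\le1$ and a stop with $z_i=0$, $r_i\ne0$. Then $r_i=E_0Q_0\cdots Q_{i-1}r_i$. An orthogonal projector shortens every vector that it does not fix. Hence $\sigma=1$ and $E_0r_i=r_i$. Moreover,
$$\|E_0^Tr_i-r_i\|^2=\|E_0^Tr_i\|^2-\|r_i\|^2\le0,$$
so $r_i$ is orthogonal to the range of $I-E_0$. Every vector $p(E_0)r_0$ with $p(1)=1$ differs from $r_i$ by an element of this range. Thus $\|r_i\|\le\rho_j$ for all $j$, as required. □

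Following [11], we call $H_0$ *$A$-related* if $AH_0$ is symmetric positive semidefinite and $(AH_0u,u)=0$ implies $A^Tu=0$ and $H_0u=0$. Positive multiples of $A^T$ are examples.

COROLLARY 4.2. *BB has the following properties.*

1. *Let $A$ be square with $(Au,u)\ge a\|u\|^2$ for all $u$, where $a>0$, and let $H_0=\theta I$ with $0<\theta\le2a/\|A\|^2$. Then $\|r_{2j}\|$ is at most the $j$th residual norm of unpreconditioned GMRES.*

2. *Let $A$ have maximal rank, let $H_0$ be $A$-related with $\|AH_0\|\le2$, and let $\bar x$ be a least squares solution. Let $\hat x_j$ be the iterates of the algorithm of Mohsen and Stoer, started from $x_0$ and $H_0$. If $\chi$ is the ratio of the largest to the smallest nonzero eigenvalue of $AH_0$, then*
$$\|A(x_{2j}-\bar x)\|\le\|A(\hat x_j-\bar x)\|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^j\|A(x_0-\bar x)\|.$$

3. *Let $A=I-T$ with $\|T\|\le1$, let $H_0=I$, and suppose that $A\bar x=b$. Then*
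$$\|r_k\|\le\frac{4\|x_0-\bar x\|}{k+1}.$$

*Proof.* 1. We have $\|I-\theta A\|^2\le1-2\theta a+\theta^2\|A\|^2\le1$, and $\rho_j$ does not depend on $\theta$.

2. Here $\sigma\le1$. By [11, Corollary 4.5 and Theorem 4.6], the residual of $\hat x_j$ has minimal norm in
$$r_0+[[AH_0r_0,\dots,(AH_0)^jr_0]],$$
so this norm is $\rho_j$. The first inequality now follows from Theorem 4.1 and
$$\|b-Ax\|^2=\|b-A\bar x\|^2+\|A(x-\bar x)\|^2.$$
The second is the usual Chebyshev bound, since $AH_0$ is positive definite on the range of $A$ and vanishes on its orthogonal complement.

3. For $p(\lambda)=(1+\lambda+\dots+\lambda^j)/(j+1)$ we have
$$p(T)r_0=(I-T^{j+1})(\bar x-x_0)/(j+1).$$
Take $j=\lfloor k/2\rfloor$. □

Part 2 shows that dropping the line search, the rescaling and the symmetry of the update in [11] costs at most a factor two in the number of steps, once $\|AH_0\|\le 2$. The bound in part 3 is twice Lieder's bound for the Halpern iteration [9]. It applies even when the plain iteration $x\mapsto Tx+b$ fails to converge.

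Several right-hand sides may be treated together. Replace $r_k,y_k,z_k$ by matrices $R_k,Y_k,Z_k$ with one column for each system, and use the update
$$H_{k+1}:=H_k+(Y_k-H_kZ_k)Z_k^+,$$
where $Z_k^+$ is the pseudoinverse of $Z_k$.

COROLLARY 4.3. *If $\sigma=\|I-AH_0\|<1$, the norm of each column of $R_{2j}$ is at most $\sigma^j$ times the corresponding residual norm of block GMRES, right preconditioned by $H_0$, after $j$ steps.*

*Proof.* With $Q_k:=I-Z_kZ_k^+$, the relations (2.2) remain valid, and $Z_{k+1}=E_k(I-Q_k)R_k$.

Suppose that $(I-Q_k)R_kc=0$. Then
$$0=(Z_kc,R_kc)=((I-E_k)R_kc,R_kc),$$
whence $R_kc=0$ and $Z_kc=0$. So $(I-Q_k)R_k$ has at least the rank of $Z_k$, and hence the same range as $I-Q_k$. It follows that $E_k(I-Q_k)$ has the same range as $Z_{k+1}$, which gives (2.5).

Section 3 used only (2.2) and (2.5). Therefore (3.4) holds with $R_0$ and $R_{2j}$ in place of $r_0$ and $r_{2j}$. Thus $\Phi_j$ maps $R_0$ to $R_{2j}$ and annihilates all columns of $E_0^i(I-E_0)R_0$ for $i<j$. Finally, $\|\Phi_j\|\le\sigma^j$. □

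We turn to the sharpness of Theorem 4.1. By (2.2) and (2.4), the directions $q_k:=z_k/\|z_k\|$ of BB obey, up to irrelevant signs, the closed recursion
$$q_{k+1}=E_kq_k/\|E_kq_k\|,\qquad E_{k+1}=E_k(I-q_kq_k^T). \tag{4.1}$$
BB follows this recursion as long as $(z_k,r_k)\neq0$. If $\|E_0\|<1$, this condition holds whenever $r_k\neq0$, because $(z_k,r_k)=((I-E_k)r_k,r_k)$. Note also that multiplying $E_0$ by a positive number does not change the vectors $q_k$ in (4.1).

THEOREM 4.4. *Fix $\gamma>0$, a square matrix $C$ with $C+C^T$ positive definite, and a unit vector $w_0$ such that $w_0,Cw_0,\dots,C^{j-1}w_0$ are linearly independent. Apply BB to a system with $E_0=\gamma(I-\varepsilon C)$ for which $z_0$ is a nonzero multiple of $w_0$. Then, as $\varepsilon\downarrow0$,*
$$r_{2j}=\gamma^jr_j^G+O(\varepsilon\rho_j),\qquad r_{2j+1}=\gamma^{j+1}r_j^G+O(\varepsilon\rho_j).$$

*Proof.* Let $w_0,\dots,w_{j-1}$ be obtained by orthonormalizing the given vectors. Put $W_i:=[[w_0,\dots,w_{i-1}]]$, and let $P_i$ be the orthogonal projector onto $W_i^\perp$. We claim that (4.1) produces
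$$q_{2i}=\pm w_i+O(\varepsilon),\qquad q_{2i+1}=\pm w_i+O(\varepsilon),\qquad 0\le i<j. \tag{4.2}$$
For this claim we may take $\gamma=1$. It holds for $q_0$. Assume it for $q_0,\dots,q_{2i}$, so that $E_{2i}=P_i+O(\varepsilon)$.

For $l<2i$ we have $(q_l,q_{2i})=O(\varepsilon)$, and $q_l$ is within $O(\varepsilon)$ of $W_i$. Applying the projectors one at a time, we find
$$Q_0\cdots Q_{2i-1}q_{2i}=q_{2i}+\varepsilon f+O(\varepsilon^2)$$
with a bounded vector $f\in W_i$. Therefore
$$E_{2i}q_{2i}=q_{2i}+\varepsilon(f-Cq_{2i})+O(\varepsilon^2),$$
which proves (4.2) for $q_{2i+1}$. Since $E_{2i+1}q_{2i}=0$ and $E_{2i+1}=P_{i+1}+O(\varepsilon)$, it also gives
$$E_{2i+1}E_{2i}q_{2i}=\mp\varepsilon P_{i+1}Cw_i+O(\varepsilon^2).$$
If $i+1<j$, then $P_{i+1}Cw_i$ is a nonzero multiple of $w_{i+1}$. This proves (4.2) for $q_{2i+2}$ and completes the induction.

For general $\gamma$ we conclude that
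$$E_k=\gamma P_{\lceil k/2\rceil}+O(\varepsilon),\qquad 0\le k\le2j. \tag{4.3}$$

Next we check that BB follows (4.1) for small $\varepsilon$. If $\gamma=1$, then $\|E_0\|<1$. If $\gamma\ne1$, then by (4.2) and (4.3) the number
$$(z_k,r_k)/\|z_k\|^2=(q_k,(I-E_k)^{-1}q_k),\qquad k<2j,$$
tends to $1/(1-\gamma)$ for even $k$ and to $1$ for odd $k$. So it is nonzero.

Finally, $r_j^G$ is orthogonal to $[[z_0,\dots,E_0^{j-1}z_0]]=W_j$, and is thus fixed by all the projectors in (4.3). The assertion follows from $r_{2j}=\Phi_jr_j^G$ and $r_{2j+1}=E_{2j}r_{2j}$. □

Since $\|E_0\|\to\gamma$, the factor $\sigma^{\lceil k/2\rceil}$ in Theorem 4.1 cannot be improved. The case $\gamma=1$ applies to every system with $A+A^T$ positive definite and $H_0=\varepsilon I$. As $\varepsilon\downarrow0$, the residuals of BB then tend to those of GMRES, each taken twice. For a fixed positive tolerance and small $\varepsilon$, BB therefore needs *exactly* twice as many steps as GMRES.

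For GB, Theorem 3.2 gives a comparison with the Krylov iterate of smallest *error*. We use the monotonicity of the error matrix of GB, which is known; see [3].

COROLLARY 4.5. *Let $A$ and $H_0$ be square and nonsingular, let $A\bar x=b$, and suppose that $\tau:=\|(H_0A)^{-1}-I\|<1$. Then GB does not break down before it reaches $\bar x$, and*
$$\|x_{2j}-\bar x\|\le\Big(\frac{\tau}{1-\tau}\Big)^j\min_{p\in\mathcal P_j}\|p(I-H_0A)(x_0-\bar x)\|.$$

*Proof.* Suppose that $B_k:=H_k^{-1}$ exists and $r_k\neq0$. By the Sherman–Morrison formula, the GB update is defined exactly when
$$B_{k+1}:=B_k+(A-B_k)y_ky_k^T/\|y_k\|^2$$
is nonsingular, and then $H_{k+1}=B_{k+1}^{-1}$. The matrices $G_k:=A^{-1}B_k-I$ satisfy
$$G_{k+1}=G_k(I-y_ky_k^T/\|y_k\|^2).$$
Hence $\|G_k\|\le\tau<1$, and all $B_k$ are nonsingular. Furthermore, $A^{-1}E_kA=(I+G_k)^{-1}G_k$ has norm at most $\tau/(1-\tau)$. Now multiply (3.3) by $A^{-1}$. □

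EXAMPLE 4.6. The hypothesis of Theorem 4.1 is not sufficient for GB. Take
$$A=\frac19\begin{bmatrix}4&-6\\-6&14\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad x_0=0,\qquad H_0=I.$$
Then $\sigma=\sqrt{61}/9<1$. GB gives $y_1=(5/4,\,3/2)^T$ and $H_1z_1=(-1,\,5/6)^T$. Thus $(v_1,z_1)=(y_1,H_1z_1)=0$, and GB breaks down with $r_2=(1,-5/6)^T\ne0$.

## 5. Perturbations and nonlinear equations

We now allow an error in each step of BB. For $p(\lambda)=\sum_i c_i\lambda^i$ we write $|p|:=\sum_i|c_i|$.

THEOREM 5.1. *Let $\|E_0\|\le\sigma<1$, $\kappa:=1/(1-\sigma)$, $j\ge1$ and $4j\kappa\delta\le1$. Suppose that vectors $r_0,\dots,r_{2j}$ and matrices $E_0,\dots,E_{2j-1}$ satisfy*
$$\|r_{k+1}-E_kr_k\|\le\delta\|r_k\|,\qquad\|E_{k+1}-E_kQ_k\|\le\delta, \tag{5.1}$$
*where $Q_k$ is the orthogonal projector onto the orthogonal complement of $z_k:=r_k-r_{k+1}$. Then for every $p\in\mathcal P_j$,*
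$$\|r_{2j}\|\le\sigma^j\|p(E_0)r_0\|+14\,j^4\sqrt\kappa\,\delta\,|p|\,\|r_0\|. \tag{5.2}$$

*Proof.* 1) Put $\sigma':=\sigma+2j\delta\le1-1/(2\kappa)$. By (5.1), $\|E_k\|\le\sigma+k\delta$ and $\|r_{k+1}\|\le\sigma'\|r_k\|$. In particular, all products of the matrices $E_k$ and $Q_k$ have norm at most one. We may assume that $\|r_0\|=1$ and that no $r_k$ vanishes. Then $z_k\neq0$, and $q_k:=z_k/\|z_k\|$ satisfies
$$(q_k,r_k)^2=\|r_k\|^2-\|Q_kr_{k+1}\|^2\ge(1-\sigma'^2)\|r_k\|^2\ge\|r_k\|^2/(2\kappa).$$
The derivation of (2.4) now gives
$$\|z_{k+1}-(q_k,r_k)E_kq_k\|\le3\delta\|r_k\|.$$
Applying $Q_{k+1}$, we obtain in place of (2.5)
$$\|Q_{k+1}E_k(I-Q_k)\|\le3\sqrt{2\kappa}\,\delta\le\omega-\delta,\qquad\omega:=6\sqrt\kappa\,\delta. \tag{5.3}$$

2) Let $1\le l\le j$. We follow the proof of Proposition 3.1 with $l$ in place of $j$. By (5.1) and (5.3), the last two terms in (3.1) have total norm at most $\omega$. Hence
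$$\|Q_{2l-2}(U_{2l-2}-V_{2l-2})\|\le(l-1)\omega,$$
and (3.2) yields
$$\|\Phi_l-E_{2l-1}\Phi_{l-1}\|\le(l-1)\omega+2\delta\le l\omega. \tag{5.4}$$
Since $\|\Phi_{i+1}(I-Q_i)\|\le\delta$, repeated use of (5.4) gives
$$\|\Phi_l(I-Q_i)\|\le\delta+(l-1)l\omega\le l^2\omega,\qquad i<l.$$
For $k\le l-2$, the matrix $E_k-E_{k+1}$ is within $\omega$ of $(I-Q_{k+1})E_k(I-Q_k)$. Therefore $\|\Phi_l(E_k-E_{k+1})\|\le(l^2+1)\omega$. Summation over $k$ gives
$$\|\Phi_lE_0-E_{2l-1}E_{2l-2}\Phi_{l-1}\|\le(l-1)(l^2+1)\omega\le l^3\omega. \tag{5.5}$$

3) In place of (2.3) we have
$$\|r_{2l}-E_{2l-1}E_{2l-2}r_{2l-2}\|\le2\delta,\qquad\|r_{2l}-E_{2l-1}r_{2l-2}\|\le3\delta.$$
The second estimate uses $\|E_{2l-1}z_{2l-2}\|\le\delta\|z_{2l-2}\|\le2\delta$. Put
$$t_l:=\max_{0\le i\le l}\|\Phi_lE_0^ir_0-r_{2l}\|.$$
Then $t_0=0$. The induction step of Theorem 3.2, combined with (5.4) and (5.5), gives $t_l\le t_{l-1}+(l^3+1)\omega$. Hence $t_j\le2j^4\omega$, and
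$$\|r_{2j}-\Phi_jp(E_0)r_0\|\le12\,j^4\sqrt\kappa\,\delta\,|p|.$$
Finally, $\|\Phi_j\|\le\sigma'^j\le\sigma^j+2j^2\delta$ and $\|p(E_0)r_0\|\le|p|$. This proves (5.2). □

Bounds that balance $\|p(E_0)r_0\|$ against the size of the coefficients of $p$ were obtained for regularized and constrained extrapolation by Scieur, d'Aspremont and Bach [15] and by Barré, Taylor and d'Aspremont [1]. In those methods a parameter sets the balance. BB satisfies (5.2) for all $p$ at once, without such a parameter.

COROLLARY 5.2. *Under the hypotheses of Theorem 5.1,*
$$\|r_{2j}\|\le\sigma^j\rho_j+14\,j^4\sqrt\kappa\,(3\kappa)^j\,\delta\,\|r_0\|.$$

*Proof.* Let $p$ be a minimizer of least degree in the definition of $\rho_j$. Taking real parts shows that it is also a minimizer among complex polynomials. Write
$$p(\lambda)=\prod_i\big(1-\mu_i(1-\lambda)\big).$$
Let $\tilde p$ be this product without the $i$th factor, and put $u:=\tilde p(E_0)r_0$. Then $u\neq0$, since otherwise the real part of $\tilde p$ would be a minimizer of lower degree.

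The number $\mu_i$ minimizes $\|u-\mu(I-E_0)u\|$ over complex $\mu$. Thus $\|\mu_i(I-E_0)u\|\le\|u\|$, and so $|\mu_i|\le\kappa$. It follows that $|p|\le(1+2\kappa)^j\le(3\kappa)^j$. □

For a nonlinear fixed point problem $x=g(x)$, BB is the algorithm of Section 2 with $r_k:=g(x_k)-x_k$, $H_0:=I$ and $v_k:=z_k$.

COROLLARY 5.3. *Let $g:R^n\to R^n$ be differentiable with*
$$\|g'(x)\|\le\sigma<1,\qquad\|g'(x)-g'(x')\|\le L\|x-x'\|$$
*for all $x,x'$. Let $\bar x$ be its fixed point and $\kappa:=1/(1-\sigma)$. If $24j\kappa^3L\|r_0\|\le1$, then BB satisfies, for every $p\in\mathcal P_j$,*
$$\|r_{2j}\|\le\sigma^j\|p(g'(\bar x))r_0\|+84\,j^4\kappa^{5/2}L\,|p|\,\|r_0\|^2 .$$

*Proof.* Put $A:=I-g'(\bar x)$, $E_k:=I-AH_k$ and $\delta:=6\kappa^2L\|r_0\|$. We verify (5.1) by induction. If it holds for the earlier indices, then $\|E_k\|\le1$ and $\|r_k\|\le\|r_0\|$, as in the proof of Theorem 5.1. We may assume $r_k\ne0$.

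Since $g$ is a contraction,
$$\|x_k-\bar x\|\le\kappa\|r_k\|,\qquad\|y_k\|\le\kappa\|z_k\|.$$
From $Ay_k=(I-E_k)r_k$ we also get $\|y_k\|\le2\kappa\|r_k\|$. So the segment from $x_k$ to $x_{k+1}$ lies within $3\kappa\|r_0\|$ of $\bar x$. Hence $d_k:=z_k-Ay_k$ satisfies $\|d_k\|\le3\kappa L\|r_0\|\,\|y_k\|$. The identities
$$r_{k+1}-E_kr_k=-d_k,\qquad E_{k+1}-E_kQ_k=d_kz_k^T/\|z_k\|^2$$
now give (5.1); the first of them also ensures $z_k\ne0$. Theorem 5.1 applies with $E_0=g'(\bar x)$. □

REMARK 5.4. For $j=n$ and the polynomial used in Corollary 5.2, the first term vanishes. This gives an estimate of the $2n$-step quadratic type proved by Gay [5], with an explicit constant.

For smaller $j$ one obtains statements that do not involve $n$. Suppose that $g'(\bar x)$ is symmetric, and take $j=\lceil2\sqrt\kappa\,\rceil$. The normalized Chebyshev polynomial for $[-1,\sigma]$ satisfies
$$\|p(g'(\bar x))\|\le2\exp\big(-j\sqrt{2/\kappa}\big)<1/4.$$
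So BB, restarted with $H=I$ after every $2j$ steps, at least halves the residual in each cycle once $L\|r_0\|$ is below a threshold depending only on $\kappa$. It then reduces the residual by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps. The threshold provided by the proof is exponentially small in $\sqrt\kappa$.

## 6. Sensitivity of the $2n$-step termination

For square systems, Corollary 5.2 with $j=n$ guarantees a small $r_{2n}$ when $\delta$ is well below $n^{-4}\kappa^{-1/2}(3\kappa)^{-n}$. We show that a power of $\kappa$ proportional to $n$ is really needed. The reason is that BB leaves a nilpotent block in $E_k$, which a very small perturbation can bring back into play.

The first proposition is a form of O'Leary's nested subspace property [12]. We include its short proof.

PROPOSITION 6.1. *Let $m=n$, and suppose that the updates $0,\dots,2j-1$ are defined. Then there is a subspace $X_j$ of dimension $n-j$ with*
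$$r_{2j}\in X_j,\qquad E_{2j}X_j\subset X_j,\qquad E_{2j}^{\,j}R^n\subset X_j.$$

*Proof.* Put $X_0:=R^n$. Suppose that $X_j$ is given and that two further updates are defined. Then $z_{2j}\in X_j$, so the range of $E_{2j+1}-E_{2j}$ lies in $X_j$. Consequently $z_{2j+1}\in X_j$, and the range of $E_{2j+2}-E_{2j+1}$ also lies in $X_j$. Thus $E_{2j+2}$ and $E_{2j}$ induce the same map on $R^n/X_j$, and $E_{2j+2}^{\,j}R^n\subset X_j$.

Since $E_{2j+1}z_{2j}=0$ and $z_{2j}\ne0$, the space $E_{2j+1}X_j$ lies in a subspace $X_{j+1}\subset X_j$ of codimension one. This subspace contains $r_{2j+2}$ and $E_{2j+2}X_j=E_{2j+1}Q_{2j+1}X_j$. The three properties follow. □

PROPOSITION 6.2. *For every $d\ge1$ there are a matrix $F\in R^{d\times d}$ with $\|F\|\le1/2$ and a vector $a\in R^d$ with the following property. For $E_0=F$ and $r_0=a$, the BB updates $0,\dots,2d-1$ are defined, $r_{2d}=0$, and $N:=E_{2d}$ satisfies $N^d=0$ and $N^{d-1}\neq0$.*

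*Proof.* We first construct a nonsingular $E_0$ and a unit vector $q_0$ for which (4.1) produces $q_0,\dots,q_{2d-1}$ with $(q_{k-1},q_k)\neq0$ throughout. For $d=1$ take $E_0=q_0=1$.

Let $(E',q')$ be such a pair in dimension $d-1$. Identify $R^{d-1}$ with $e^\perp$, where $e$ is a unit vector in $R^d$. Put $q_1:=(q'+e)/\sqrt2$, and define $E_2$ by $E_2=E'$ on $e^\perp$ and $E_2q_1=0$. For small $\beta>0$ the matrix
$$E_1:=E_2+\beta q'q_1^T$$
has range $e^\perp$. Its kernel is spanned by a unit vector $q_0$ close to $q_1$. Since $q_1\notin e^\perp$, the matrix
$$E_0:=E_1+q_1q_0^T$$
is nonsingular. The recursion (4.1) leads from $(E_0,q_0)$ to $(E_1,q_1)$ and then to $(E_2,q')$. From there on it produces the directions belonging to $(E',q')$. This completes the construction.

Let $F$ be a positive multiple of $E_0$ with $\|F\|\le1/2$, and put $a:=(I-F)^{-1}q_0$. Then BB has the directions $q_0,\dots,q_{2d-1}$. By Proposition 6.1, $r_{2d}=0$ and $N^d=0$.

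Moreover, $\ker E_k=[[q_{k-1}]]$ for $1\le k\le2d$. This is clear for $k=1$. If it holds for some $k<2d$ and $E_{k+1}u=0$, then $Q_ku$ is a multiple of $q_{k-1}$ orthogonal to $q_k$. Hence $Q_ku=0$, which proves the claim for $k+1$. So the nilpotent matrix $N$ has a one-dimensional kernel, and $N^{d-1}\ne0$. □

THEOREM 6.3. *Let $n\ge3$, $s:=\lfloor(n-1)/2\rfloor$ and $d:=n-s$. There are a vector $b\in R^n$ and constants $c,C>0$, depending only on $n$, such that for every sufficiently large $\kappa$ there is a matrix $A\in R^{n\times n}$ with $\|I-A\|=1-1/\kappa$ and the following property.*

*Start BB with $x_0=0$ and $H_0=I$. After $r_{2d}$ and $H_{2d}$ have been computed, add a suitable vector of norm at most $C\kappa^{-s}$ to $b$, and hence to $r_{2d}$. If all other operations are exact, then $\|r_{2n}\|\ge c$.*

*Proof.* Take $F$, $a$ and $N$ from Proposition 6.2. Put $\varepsilon:=1/\kappa$, $D:=\operatorname{diag}(1,\dots,s)$ and $h:=(1,\dots,1)^T\in R^s$. Define
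$$I-A=E_0:=\begin{bmatrix}F&0\\0&I-\varepsilon D\end{bmatrix},\qquad b=r_0:=\begin{bmatrix}a\\h\end{bmatrix}.$$
For small $\varepsilon$ we have $\|E_0\|=1-\varepsilon$.

1) At $\varepsilon=0$ the iteration takes place in the first block. The vectors $z_0,\dots,z_{2d-1}$ are then nonzero, $E_{2d}=\operatorname{diag}(N,I)$, and $r_{2d}$ has the blocks $0$ and $h$. Hence all these quantities depend smoothly on $\varepsilon$ near $0$.

The second block of each $q_k$, $k<2d$, is $O(\varepsilon)$. So the off-diagonal blocks of $Q_k$ are $O(\varepsilon)$, and its lower right block is $I+O(\varepsilon^2)$. Multiplication gives
$$E_{2d}=\begin{bmatrix}N+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&I-\varepsilon D+O(\varepsilon^2)\end{bmatrix}.$$
The spectra of $N$ and $I$ are disjoint. The two corresponding invariant subspaces of $E_{2d}$ are therefore graphs of $O(\varepsilon)$ maps over the coordinate blocks. This yields a matrix $S=I+O(\varepsilon)$ with
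$$S^{-1}E_{2d}S=\operatorname{diag}(N_\varepsilon,\,I-\varepsilon D_\varepsilon),\qquad N_\varepsilon\to N,\quad D_\varepsilon\to D.$$

The space $X_d$ of Proposition 6.1 has dimension $s$ and contains the range of $E_{2d}^{\,d}$. Since $I-\varepsilon D_\varepsilon$ is nonsingular, $X_d$ is the second invariant subspace. It follows that
$$N_\varepsilon^d=0,\qquad S^{-1}r_{2d}=\begin{bmatrix}0\\h_\varepsilon\end{bmatrix},\qquad h_\varepsilon\to h.$$

2) Fix $w$ with $N^{d-1}w\neq0$, and use the perturbation $\varepsilon^sS\begin{bmatrix}w\\0\end{bmatrix}$. There remain $2n-2d=2s$ steps. Proposition 2.1, applied from step $2d$ on, gives a polynomial $p\in\mathcal P_{2s}$, depending on $\varepsilon$, with
$$S^{-1}r_{2n}=\begin{bmatrix}\varepsilon^sp(N_\varepsilon)w\\ p(I-\varepsilon D_\varepsilon)h_\varepsilon\end{bmatrix}. \tag{6.1}$$
Suppose that $r_{2n}\to0$ along a sequence $\varepsilon\to0$. We derive a contradiction by considering $\pi:=\varepsilon^sp$.

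The vectors $w,Nw,\dots,N^{d-1}w$ are independent, and $N_\varepsilon^d=0$. Hence the first block of (6.1) shows that the first $d$ Taylor coefficients of $\pi$ at $0$ tend to zero.

Next write $p(1-t)=\sum_{i=0}^{2s}c_it^i$, where $c_0=1$ and $c_i=O(|p|)$. The second block of (6.1) gives
$$\sum_{i<s}c_i\varepsilon^iD_\varepsilon^ih_\varepsilon=o(1)+O(|\pi|).$$
Since $h,Dh,\dots,D^{s-1}h$ are independent,
$$c_i\varepsilon^i=o(1)+O(|\pi|),\qquad 0\le i<s.$$
The case $i=0$ shows that $|\pi|$ is bounded away from zero. It then follows that $\varepsilon^sc_i=O(\varepsilon|\pi|)$ for all $i<s$.

Thus the first $d$ Taylor coefficients of $\pi$ at $0$ and its first $s$ Taylor coefficients at $1$ are all $o(|\pi|)$. But $\deg\pi\le2s\le d+s-1$. By Hermite interpolation, these coefficients determine $\pi$ through a fixed linear map. Therefore $|\pi|=o(|\pi|)$, a contradiction. □

REMARK 6.4. Since $\|z_{2d-1}\|$ is bounded away from zero, the perturbed run satisfies (5.1) with $\delta=O(\kappa^{-s})$. On the other hand, the characteristic polynomial of $E_0$, normalized by $p(1)=1$, has $|p|=O(\kappa^s)$ in this example. By Theorem 5.1, all perturbations with $\delta=o(\kappa^{-s-1/2})$ give $r_{2n}\to0$. So (5.2) locates the critical size of the perturbations for these systems up to a factor of order $\sqrt\kappa$.

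For fixed $n\ge3$ and $\kappa\to\infty$, the accuracy $\log(1/\delta)$ needed in the model (5.1) to guarantee a small $r_{2n}$ therefore lies asymptotically between $\lfloor(n-1)/2\rfloor\log\kappa$ and $(n+\frac12)\log\kappa$. The perturbation in Theorem 6.3 is chosen deliberately. We do not claim that a particular floating point arithmetic produces it.

## 7. Further discussion

Theorem 4.1 holds in any norm $\|u\|_W:=(Wu,u)^{1/2}$ with $W$ symmetric positive definite. One takes $v_k=Wz_k$ and measures $\sigma$ and $\rho_j$ in this norm; the $Q_k$ are then $W$-orthogonal projectors.

Since $\|E_k\|\le\|E_0\|$, the final matrix of one solve is again an admissible starting matrix for a new right-hand side. This is the use of $H_k$ proposed in [11]. Theorem 4.1 then compares BB with GMRES preconditioned by that matrix.

For a single linear system, (1.1) gives no reason to prefer BB to GMRES. It shows that BB, which solves no least squares subproblem and applies unchanged to nonlinear equations, loses at most a factor two on nonexpansive linear problems.

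Three questions remain open here. The proof of Theorem 3.2 needs full steps, so it does not cover the line searches of [3]. The rate in Remark 5.4 is proved only with restarts. Finally, Theorem 6.3 shows that perturbations can delay convergence beyond step $2n$, but it does not determine the length of the delay.
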